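\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\KL}{\operatorname{D}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Jb}{\overline{J}}
\allowdisplaybreaks

\title{How Far Is Active Inference from Optimal Control?\\
Sharp Bounds for Fully Observed Diffusions\\ with Actuator Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active inference (ActInf) turns a control cost into a goal prior with inverse temperature $\lambda$ and acts on the resulting posterior. We determine its worst-case cost for fully observed plants $\mathrm{d}x=f(x)\dd t+B(u\dd t+N^{1/2}\dd w)$ with $N\succ0$ and a quadratic control cost. The drift may be nonlinear and the nonnegative state cost nonconvex, subject to smoothness and growth conditions, and the agent plans up to a confining terminal cost. Let $a$ and $b$ be the largest and smallest eigenvalues of $\lambda N$. If the drift does not contract volume and $a<1$, then the long-run average cost of ActInf is at most $(1+b)/(b^2(1-a))$ times that of the best causal controller. This holds in every dimension and for every input matrix $B$, and the factor cannot be improved. For isotropic noise it is smallest at $a=(\sqrt5-1)/2$, where it equals $(11+5\sqrt5)/2\approx11.09$. It diverges as $\lambda\to0$, the limit in which ActInf recovers linear quadratic Gaussian control. No finite factor exists if $a\ge1$ or if the drift may contract volume; for contracting drifts and $a<1$ we prove the bound with an additive term. For driftless plants with isotropic noise and a stationary terminal prior, the best worst-case factor is $(1+\sqrt2)/2\approx1.21$, attained at $a=\sqrt2$.
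\end{abstract}
\textbf{Index terms} --- \emph{Active Inference, Stochastic Optimal Control, Control as Inference, Entropy Production}

\section{Introduction}

A controller can be built from an inference engine. The designer multiplies a generative model (GM) of the plant by a goal prior $\exp(-\lambda\cdot\text{cost})$, computes the posterior over future states and controls, and applies the control that this posterior suggests. The construction appears as planning by inference \cite{attias,toussaint} and, under the free energy principle \cite{friston}, as active inference (ActInf). It replaces dynamic programming by linear message passing. The control that comes out is in general not the optimal one.

Van de Laar, \"Oz\c{c}elikkale and Wymeersch \cite{vdl} asked when ActInf solves the underlying stochastic control problem. They proposed two sufficient conditions, one for deterministic models and one for the limit $\lambda\to0$. For linear quadratic Gaussian (LQG) problems they derived the ActInf gain and showed that it tends to the optimal gain in this limit. They left open which other problems meet their conditions. Outside LQG, this leaves a designer without a bound on the loss and without a rule for choosing $\lambda$.

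There are reasons to expect a large loss. Exact inference is optimistic about the noise \cite{levine}, and under stochastic dynamics it optimizes a different variational objective than planning does \cite{lazaro}. The positive results that we know of concern other controllers or other quantities. Path integral control \cite{kappen} is exact when the noise covariance is proportional to the inverse control weight, but its GM has no prior over controls. The bias of its model-predictive form has been quantified asymptotically for deterministic problems \cite{homburger}. Free energies also give lower bounds on the optimal cost, and suboptimality certificates for a given problem \cite{pacelli,chertkov}. For agents that minimize \emph{expected} free energy, there are Bellman optimality results in finite Markov decision processes \cite{dacosta} and additive performance bounds \cite{wei}. To our knowledge, no earlier result bounds the cost ratio of the goal-prior controller of \cite{vdl} uniformly over a class of nonlinear stochastic problems.

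We compute this ratio exactly. We work in continuous time, with an observed state and with nondegenerate noise that enters through the actuators. Under the regularity conditions of Assumption~\ref{ass}, our contributions are:
\begin{enumerate}
\item We show that the free energy bounds both the cost that ActInf incurs on the true plant and the optimal cost, from opposite sides (Theorem~\ref{thm:sandwich}). No convexity or controllability is needed.
\item For drifts that do not contract volume, and for $\lambda$ below an explicit threshold, we deduce that the long-run cost of ActInf is within a factor of optimal that depends only on $\lambda$ and the noise covariance (Theorem~\ref{thm:main}).
\item We prove that the factor and the threshold are exact, and that the volume condition cannot be dropped (Theorem~\ref{thm:sharp}). This identifies the minimax value of $\lambda$.
\item We find the exact factor for driftless plants with isotropic noise and a stationary terminal prior (Theorem~\ref{thm:driftless}).
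\end{enumerate}

Sec.~\ref{sec:model} defines the control problem and Sec.~\ref{sec:actinf} the agent. Sec.~\ref{sec:main} relates free energy to control cost, and Sec.~\ref{sec:worst} treats the worst case. Sec.~\ref{sec:lqg} compares the results with LQG control, and Sec.~\ref{sec:concl} concludes.

\subsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $\KL[\cdot\|\cdot]$ for the Kullback--Leibler divergence and $h(\cdot)$ for differential entropy. The operators $\nabla$ and $\dv$ act on the state variable. The largest and smallest eigenvalues of the noise covariance $N$ are $\nu_{\max}$ and $\nu_{\min}$, and
\begin{equation}\label{eq:ab}
a=\lambda\nu_{\max},\qquad b=\lambda\nu_{\min},\qquad \kappa=\frac{1+b}{b^2}.
\end{equation}

\section{System Model}\label{sec:model}

\subsection{Dynamical System Model}
The state $x_t\in\R^n$ is observed and obeys
\begin{equation}\label{eq:plant}
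\mathrm{d}x_t=f(x_t)\dd t+B\big(u_t\dd t+N^{1/2}\dd w_t\big),\qquad x_0\sim p_0 .
\end{equation}
Here $w$ is a standard Brownian motion in $\R^m$, independent of $x_0$, and $N\succ0$. The matrix $B\in\R^{n\times m}$ is arbitrary, so the plant may be underactuated. A control $u$ is \emph{admissible} if it is progressively measurable and $\E\int_0^T|u_t|^2\dd t<\infty$.

We say that the drift \emph{does not contract volume} if $\dv f\ge0$. Examples are integrator chains, linear plants $f(x)=Ax$ with $\tr A\ge0$, frictionless pendula and other Hamiltonian systems, and bodies carried by an incompressible flow.

\subsection{Control Objective}
The cost over a horizon $T$ is $J_T(u)=\cE(u)+\cS(u)+\cT(u)$, where
\begin{equation*}
\cE(u)=\E\int_0^T\tfrac12|u_t|^2\dd t,\qquad
\cS(u)=\E\int_0^T\ell(x_t)\dd t,\qquad
\cT(u)=\E\,\ell_f(x_T).
\end{equation*}
A control cost $\frac12u^\T Ru$ with $R\succ0$ reduces to this form by a change of input coordinates, which replaces $N$ by $R^{1/2}NR^{1/2}$. The benchmarks are
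\[
J_T^*=\inf_{u\text{ admissible}}J_T(u),\qquad \Jb^*=\limsup_{T\to\infty}J_T^*/T .
\]

\begin{ass}\label{ass}
\begin{enumerate}
\item[(i)] The drift $f$ is smooth, and its derivatives of each order $\ge1$ are bounded.
\item[(ii)] The costs $\ell,\ell_f$ are smooth and nonnegative, and their derivatives of each order $\ge2$ are bounded. Moreover, $\int e^{-\beta\ell_f}\dd x<\infty$ for every $\beta>0$.
\item[(iii)] The density $p_0$ has a finite second moment, and $\E|\log p_0(x_0)|<\infty$.
\end{enumerate}
\end{ass}

The assumption is in force throughout. The bounds on the derivatives do not enter the constants of our theorems, so the cost may have many local minima and arbitrarily steep obstacles.

\section{Active Inference}\label{sec:actinf}

\subsection{Generative Model and Goal Priors}
Sample \eqref{eq:plant} with step $\delta=T/K$:
\begin{equation}\label{eq:sampled}
x_{k+1}=x_k+\delta f(x_k)+B\big(\delta u_k+N^{1/2}(w_{(k+1)\delta}-w_{k\delta})\big).
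\end{equation}
The construction of \cite{vdl} multiplies this model by the goal prior
\begin{equation}\label{eq:goal}
\tilde p\propto\exp\Big(-\lambda\delta\sum_{k<K}\big[\ell(x_k)+\tfrac12|u_k|^2\big]-\lambda\ell_f(x_K)\Big),\qquad\lambda>0.
\end{equation}
The control factors in \eqref{eq:goal} give the variables $\delta u_k$ the law of the increments of $\lambda^{-1/2}w'$, where $w'$ is a second, independent Brownian motion. In continuous time, the GM for the future is therefore the law $p_{t,x}$ of
\begin{equation}\label{eq:gm}
\mathrm{d}x_s=f(x_s)\dd s+B\big(\lambda^{-1/2}\dd w'_s+N^{1/2}\dd w_s\big),\qquad x_t=x .
\end{equation}
The remaining part of the goal prior is $e^{-\lambda H}$, with $H=\int_t^T\ell(x_s)\dd s+\ell_f(x_T)$.

\subsection{Free Energy Objective}
A belief $q$ over future paths has free energy $\KL[q\|p_{t,x}]+\lambda\E_q[H]$. The minimizer is the posterior $q^*\propto e^{-\lambda H}p_{t,x}$, and the minimum is $\lambda V(t,x)$, where
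\begin{equation}\label{eq:V}
V(t,x)=-\frac1\lambda\log\psi(t,x),\qquad \psi(t,x)=\E_{p_{t,x}}\big[e^{-\lambda H}\big].
\end{equation}
The function $\psi$ is the backward message of belief propagation. We put $v=B^\T\nabla V$.

\begin{lem}\label{lem:reg}
The function $V$ is of class $C^{1,2}$. Uniformly in $t\in[0,T]$, $\nabla V$ grows at most linearly in $x$, and $V$ and $\nabla^2V$ grow at most quadratically. Moreover $V(T,\cdot)=\ell_f$ and
\begin{multline}\label{eq:hjb}
\partial_tV+f^\T\nabla V+\tfrac12\tr(BNB^\T\nabla^2V)+\ell\\
=\tfrac12v^\T(I+\lambda N)v-\frac1{2\lambda}\dv(Bv).
\end{multline}
\end{lem}
\begin{proof}See Appendix~\ref{app:reg}.\end{proof}

\subsection{Control}
By Girsanov's theorem, the control input $\lambda^{-1/2}w'$ has drift $-v$ under $q^*$. The agent applies this posterior mean to the plant:
\begin{equation}\label{eq:control}
u^\lambda_t=-v(t,x_t),\qquad \Jb^\lambda=\limsup_{T\to\infty}J_T(u^\lambda)/T .
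\end{equation}
By Lemma~\ref{lem:reg} the closed loop is well posed and $u^\lambda$ is admissible. The next result ties it to the discrete-time scheme.

\begin{prop}\label{prop:sampled}
Control \eqref{eq:sampled} by applying, at each step $k$, the posterior mean of $u_k$ given $x_k$ under the goal prior \eqref{eq:goal}. For fixed $T$, the expected sampled cost converges to $J_T(u^\lambda)$ as $\delta\to0$.
\end{prop}
\begin{proof}See Appendix~\ref{app:reg}.\end{proof}

We call the terminal prior \emph{stationary} if $V(t,x)=\ell_f(x)+\rho(T-t)$ for a constant $\rho$. Then $u^\lambda$ is a time-invariant feedback, and it is also the control obtained with a sliding horizon of any length.

\section{From Free Energy To Control Cost}\label{sec:main}

Let $F_T=\E\,V(0,x_0)$ be the mean of the minimal free energy, in units of cost. It is computed in the agent's model, which differs from the plant. We now relate it to costs incurred on the plant.

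\subsection{Rewriting $F_T$}
Let $u$ be admissible. Then $\E\sup_t|x_t|^2<\infty$. Apply It\^o's formula to $V(t,x_t)$ along \eqref{eq:plant}. By Lemma~\ref{lem:reg} the stochastic integral has mean zero, and \eqref{eq:hjb} gives
\begin{multline}\label{eq:identity}
F_T=\cS(u)+\cT(u)\\
+\E\int_0^T\Big[-u^\T v-\tfrac12v^\T(I+\lambda N)v+\frac1{2\lambda}\dv(Bv)\Big]\dd t .
\end{multline}

\begin{rem}[The two errors of ActInf]
For $u=u^\lambda$, the identity reads
\[
F_T=J_T(u^\lambda)-\frac\lambda2\,\E\int_0^Tv^\T Nv\dd t+\frac1{2\lambda}\,\E\int_0^T\dv(Bv)\dd t .
\]
The first correction is optimism: the posterior expects the noise to supply an input $-\lambda Nv$. The second arises because the agent treats its own future controls as noise. It contains the Hessian of $V$, so for nonconvex problems it has no pointwise sign, and its weight grows as $\lambda\to0$.
\end{rem}

\subsection{An Entropy Inequality}
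The term $\dv(Bv)$ is a rate of change of volume, so its average along the plant can be bounded through entropy. For $\beta>0$, define
\begin{equation}\label{eq:Delta}
\Delta_\beta=\log\int e^{-\beta\ell_f(x)}\dd x-h(p_0).
\end{equation}

\begin{lem}\label{lem:entropy}
Let $\xi=cv$ for some $c\in\R$. For every admissible $u$ and every $\beta>0$,
\[
\E\int_0^T\dv(f+B\xi)\dd t\le\beta\,\cT(u)+\Delta_\beta+\frac12\E\int_0^T(u-\xi)^\T N^{-1}(u-\xi)\dd t ,
\]
where all functions are evaluated at $(t,x_t)$ along \eqref{eq:plant}.
\end{lem}
\begin{proof}See Appendix~\ref{app:entropy}.\end{proof}

For $u=\xi$, this is the positivity of entropy production \cite{ruelle}. The proof combines the change of variables behind integral fluctuation theorems \cite{seifert} with F\"ollmer's entropy bound \cite{lehec}. We use the lemma twice, with opposite signs of $c$: once along the ActInf loop and once along the loop of a competitor.

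\begin{thm}\label{thm:sandwich}
Suppose that $\dv f\ge-\gamma$ for a constant $\gamma$. For all $\lambda,\beta,T>0$ and every admissible $u$,
\begin{align}
F_T&\ge(1-a)\,\cE(u^\lambda)+\cS(u^\lambda)+\Big(1-\frac\beta{2\lambda}\Big)\cT(u^\lambda)-\frac{\gamma T+\Delta_\beta}{2\lambda},\label{eq:lower}\\
F_T&\le\kappa\,\cE(u)+\cS(u)+\Big(1+\frac\beta{2\lambda b}\Big)\cT(u)+\frac{\gamma T+\Delta_\beta}{2\lambda b}.\label{eq:upper}
\end{align}
\end{thm}
\begin{proof}See Appendix~\ref{app:entropy}.\end{proof}

\subsection{The Performance Guarantee}
Eliminating $F_T$ gives our main result. For $0<b\le a<1$, let
\begin{equation}\label{eq:ratio}
\cR(a,b)=\frac{1+b}{b^2(1-a)} .
\end{equation}

\begin{thm}\label{thm:main}
Suppose that $a<1$ and $\dv f\ge-\gamma$. Then for every horizon $T$,
\begin{equation}\label{eq:main}
J_T(u^\lambda)\le\cR(a,b)\Big[J_T^*+\frac{\nu_{\min}}2\big(\gamma T+\Delta_{2\lambda b}\big)\Big].
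\end{equation}
In particular, if the drift does not contract volume, then
\begin{equation}\label{eq:mainavg}
\Jb^\lambda\le\cR(a,b)\,\Jb^* .
\end{equation}
\end{thm}
\begin{proof}
Take $\beta=2\lambda b$ and put $G=\gamma T+\Delta_\beta$. The weight of $\cT$ is $1-b\ge1-a$ in \eqref{eq:lower} and $2\le\kappa$ in \eqref{eq:upper}. All three cost components are nonnegative, so
\[
(1-a)J_T(u^\lambda)-\frac G{2\lambda}\le F_T\le\kappa J_T^*+\frac G{2\lambda b}.
\]
Since $\frac1{2\lambda}+\frac1{2\lambda b}=\kappa\nu_{\min}/2$, this is \eqref{eq:main}. For \eqref{eq:mainavg}, set $\gamma=0$, divide by $T$ and let $T\to\infty$.
\end{proof}

The boundary term $\Delta_{2\lambda b}$ does not depend on $T$, $f$, $B$ or $\ell$. It is nonpositive when the initial state is diffuse enough. For example, if $p_0$ is Gaussian with covariance $\Pi$ and $\ell_f=\frac12x^\T Qx$, then $\Delta_\beta=-\frac12\log\det(e\beta Q\Pi)$. When $\Delta_{2\lambda b}\le0$ and $\dv f\ge0$, the guarantee is multiplicative at every horizon.

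\section{Worst-Case Performance And The Choice Of $\lambda$}\label{sec:worst}

\subsection{Sharpness}
The factor in Theorem~\ref{thm:main} is exact, and \eqref{eq:mainavg} needs both of its hypotheses.

\begin{thm}\label{thm:sharp}
Fix $\lambda>0$ and $N\succ0$. There are problems satisfying Assumption~\ref{ass}, with stationary terminal priors, that have the following properties.
\begin{enumerate}
\item[(i)] If $a<1$ and $m\ge2$, then for every $r<\cR(a,b)$ there is a problem with $n=2$ and $\dv f\ge0$ for which $\Jb^\lambda>r\Jb^*$.
\item[(ii)] If $a\ge1$, there is a scalar linear plant with $\dv f>0$ and quadratic costs for which $\Jb^\lambda=\infty$ and $\Jb^*<\infty$.
\item[(iii)] If $a<1$, there is a scalar linear plant with $\dv f<0$ such that, for every $r<\infty$, some choice of costs gives $\Jb^\lambda>r\Jb^*$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

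In the example for (i), the state can be held cheaply in a narrow corridor. The agent overestimates the cost of doing so by the factor $\kappa$, because it regards its own control as noise. It spends most of its time in a headwind, where it expects the noise to carry it upstream and in fact makes no progress. This accounts for the further factor $1/(1-a)$.

\begin{cor}\label{cor:golden}
Let $N=\nu I$ and $m\ge2$. Over problems with $\dv f\ge0$, the worst-case ratio of $\Jb^\lambda$ to $\Jb^*$ is uniquely minimized by
\[
\lambda=\frac{\sqrt5-1}{2\nu},\qquad\text{where it equals}\qquad\frac{11+5\sqrt5}2 .
\]
\end{cor}
\begin{proof}
By Theorems~\ref{thm:main} and~\ref{thm:sharp}, the ratio is $\cR(a,a)$ for $a<1$ and infinite otherwise. The derivative of $\log\cR(a,a)$ is $2/(1-a^2)-2/a$. It is increasing on $(0,1)$ and vanishes when $a=1-a^2$.
\end{proof}

For general noise with condition number $k=\nu_{\max}/\nu_{\min}$, the choice $a=2/3$ gives the factor $27k^2/4+9k/2$.

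\subsection{Driftless Plants}
Without drift there is no headwind, and the guarantee improves considerably.

\begin{thm}\label{thm:driftless}
Let $N=\nu I$ and $a=\lambda\nu$. Consider all problems with $f=0$ and a stationary terminal prior. For $a<2$, the smallest constant $\cR_0(a)$ such that $\Jb^\lambda\le\cR_0(a)\Jb^*$ on all of them is
\begin{equation}\label{eq:R0}
\cR_0(a)=\max\Big\{1,\frac{1+a}{a^2}\Big\}\cdot\max\Big\{1,\frac a{(2-a)(1+a)}\Big\}.
\end{equation}
For $a\ge2$ there is no finite constant. The minimum of $\cR_0$ is $(1+\sqrt2)/2$, attained only at $a=\sqrt2$.
\end{thm}
\begin{proof}See Appendix~\ref{app:driftless}.\end{proof}

\section{Relationship With LQG Control}\label{sec:lqg}

\subsection{Scenario}
Take the scalar integrator $f=0$, $B=1$, $N=\nu$, with $\ell=x^2/2$. By \eqref{eq:hjb}, the terminal cost $Px^2/2$ is stationary for $P=(1+a)^{-1/2}$. The feedback $u=-Px$ has average cost $\nu(1+P^2)/(4P)$, and the LQG optimum is $\nu/2$. Hence
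\begin{equation}\label{eq:lq}
\frac{\Jb^\lambda}{\Jb^*}=\frac{2+a}{2\sqrt{1+a}} .
\end{equation}
Table~\ref{tab} compares \eqref{eq:lq} with the worst cases \eqref{eq:R0} and \eqref{eq:ratio}.

\begin{table}[ht]
\centering
\caption{Ratio of ActInf cost to optimal cost under isotropic noise.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
$a=\lambda\nu$ & \emph{Quadratic example} & \emph{Worst case, $f=0$} & \emph{Worst case, $\dv f\ge0$}\\
\hline\hline
$0.01$ & $1.000$ & $10100$ & $10202$\\
$0.1$ & $1.001$ & $110$ & $122.2$\\
$(\sqrt5-1)/2$ & $1.029$ & $4.236$ & $\mathbf{11.09}$\\
$1$ & $1.061$ & $2$ & $\infty$\\
$\sqrt2$ & $1.099$ & $\mathbf{1.207}$ & $\infty$\\
$2$ & $1.155$ & $\infty$ & $\infty$\\
\hline
\end{tabular}
\end{table}

\subsection{Discussion}
First, the quadratic example improves as $\lambda$ decreases, in agreement with \cite{vdl}. The worst case behaves in the opposite way and grows like $\lambda^{-2}$, even for a scalar integrator. LQG problems are therefore a poor guide to the choice of $\lambda$. The value in Corollary~\ref{cor:golden} gives up less than three percent on the quadratic example.

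Second, the threshold $a=1$ has a classical reading. Under isotropic noise the posterior calls for a total input $-(1+a)v$, and the agent delivers the fraction $1/(1+a)$ of it. The threshold is reached when this fraction falls to one half, the gain reduction margin of optimal regulators \cite{tsitsiklis}.

Third, our results describe the ActInf agent and do not offer a faster algorithm. For isotropic noise, path integral control \cite{kappen} already gives the optimal feedback from a different inference problem. Theorem~\ref{thm:main} also covers anisotropic noise, for which that linearization does not apply in general.

\section{Conclusions}\label{sec:concl}
For fully observed diffusions with actuator noise whose drift does not contract volume, we determined the worst-case long-run price of replacing optimal control by ActInf. Under Assumption~\ref{ass}, this price is finite exactly when $\lambda\nu_{\max}<1$. It depends neither on the dimension nor on the shape of the drift and the state cost. The proof uses an entropy inequality to compare the free energy with the cost of the agent and with the cost of every competitor.

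We make no claim for noisy sensors, for a fixed sampling step, or for noise outside the range of $B$. Sliding horizons are covered only when the terminal prior is stationary.

\section*{Appendix}
\appendix

We use four standard facts.
\begin{enumerate}
\item[(F1)] \emph{Gibbs variational inequality.} If $G$ is nonnegative or $P$-integrable, then $\E_PG\le\KL[P\|Q]+\log\E_Qe^G$.
\item[(F2)] \emph{F\"ollmer's bound} \cite[Prop.~1]{lehec}. If $\alpha$ is progressively measurable, the divergence of the law of $w+\int_0^\cdot\alpha\dd t$ from Wiener measure is at most $\frac12\E\int_0^T|\alpha|^2\dd t$.
\item[(F3)] \emph{Feynman--Kac formula} \cite[Sec.~2.9]{krylov}. For data as in Assumption~\ref{ass}, $\psi$ in \eqref{eq:V} is of class $C^{1,2}$. It is the unique bounded classical solution of $\partial_t\psi+\mathcal L\psi=\lambda\ell\psi$ with $\psi(T,\cdot)=e^{-\lambda\ell_f}$, where $\mathcal L$ is the generator of \eqref{eq:gm}. Ellipticity is not required.
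\item[(F4)] \emph{Ergodic theorem} \cite[Ch.~4]{khasminskii}. Consider a diffusion with constant nondegenerate noise, a Gaussian initial law, and a Lipschitz drift $d$ with $x^\T d(x)\le C-c|x|^2$ for some $c>0$. Each of its moments is bounded in time. Expected time averages of functions of polynomial growth converge to their integrals under the unique invariant law.
\end{enumerate}

\section{Proofs of Lemma~\ref{lem:reg} and Proposition~\ref{prop:sampled}}\label{app:reg}

In this section, $C$ denotes constants that may depend on the problem, on $\lambda$ and on $T$.

\subsection*{Lemma~\ref{lem:reg}}
Since $\psi>0$, (F3) shows that $V\in C^{1,2}$. Substituting $\psi=e^{-\lambda V}$ in the linear equation and using $\dv(Bv)=\tr(BB^\T\nabla^2V)$ gives \eqref{eq:hjb}.

Let $M=\max_{s\le T}(|w_s|+|w'_s|)$. The noise in \eqref{eq:gm} is additive. By Gronwall's inequality, $|x_s|\le C(1+|x|+M)$, and the first two derivatives of $x_s$ with respect to the initial point $x$ are bounded by $C$. Hence
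\begin{equation}\label{eq:Hbounds}
0\le H\le C(1+|x|+M)^2,\qquad|\nabla H|+\|\nabla^2H\|\le C(1+|x|+M).
\end{equation}
Jensen's inequality gives $0\le V\le\E H\le C(1+|x|^2)$. Also $\KL[q^*\|p_{t,x}]=\lambda V-\lambda\E_{q^*}H\le\lambda V$. Since $\E e^{cM^2}<\infty$ for small $c>0$, (F1) yields $\E_{q^*}M^2\le C(1+|x|^2)$. The remaining growth bounds now follow from
\[
\nabla V=\E_{q^*}\nabla H,\qquad\nabla^2V=\E_{q^*}\nabla^2H-\lambda\operatorname{Cov}_{q^*}(\nabla H).
\]

\subsection*{Proposition~\ref{prop:sampled}}
Realize the sampled GM on the same Brownian paths as \eqref{eq:gm}. Given $x_k=x$, let $H_\delta=\delta\sum_{k\le j<K}\ell(x_j)+\ell_f(x_K)$. Gaussian integration by parts in $u_k$ shows that its posterior mean is
\[
u^\delta(k\delta,x)=-B^\T\,\frac{\E\big[e^{-\lambda H_\delta}\,\nabla_{x_{k+1}}H_\delta\big]}{\E\big[e^{-\lambda H_\delta}\big]} .
\]
The bounds \eqref{eq:Hbounds} hold for $H_\delta$ and this gradient, uniformly in $\delta$. The preceding argument therefore gives $|u^\delta|\le C(1+|x|)$.

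Euler's scheme converges pathwise for \eqref{eq:gm} and for its variational equation. So if $\delta\to0$ and $(k\delta,x_k)\to(t,x)$, then $H_\delta\to H$ and $\nabla_{x_{k+1}}H_\delta\to\nabla H$. By dominated convergence, $u^\delta\to-v$ locally uniformly.

The sampled closed loop is bounded by $C(1+|x_0|+M)$. Since $v$ is locally Lipschitz in $x$, Gronwall's inequality shows that this loop converges to the continuous one, pathwise and uniformly on $[0,T]$. The expected costs converge by dominated convergence.

\section{Proofs of Lemma~\ref{lem:entropy} and Theorem~\ref{thm:sandwich}}\label{app:entropy}

\subsection*{Lemma~\ref{lem:entropy}}
For $z\in\R^n$ and a continuous path $\omega$ with $\omega_0=0$, let $\Phi_t(z,\omega)$ solve
\[
\Phi_t=z+\int_0^t(f+B\xi)(s,\Phi_s)\dd s+BN^{1/2}\omega_t .
\]
The vector field is $C^1$ in the state and has linear growth. Thus $z\mapsto\Phi_T(z,\omega)$ is a $C^1$ diffeomorphism for each $\omega$. By Liouville's formula, its Jacobian determinant is $\exp\int_0^T\dv(f+B\xi)(t,\Phi_t)\dd t$.

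Let $r$ be the probability density proportional to $e^{-\beta\ell_f}$. Where $p_0(z)>0$, define
\[
G(z,\omega)=\int_0^T\dv(f+B\xi)(t,\Phi_t)\dd t+\log r(\Phi_T)-\log p_0(z).
\]
A change of variables gives $\int e^{G(z,\omega)}p_0(z)\dd z\le\int r=1$ for each $\omega$. Hence $\E_Qe^G\le1$, where $Q$ is the product of $p_0$ and Wiener measure.

Now let $x_t$ solve \eqref{eq:plant} with the control $u$, and put
\[
\tilde w_t=w_t+\int_0^tN^{-1/2}\big(u_s-\xi(s,x_s)\big)\dd s .
\]
Then $x_t=\Phi_t(x_0,\tilde w)$. Let $P$ be the law of $(x_0,\tilde w)$. Applying (F2) conditionally on $x_0$ gives
\[
\KL[P\|Q]\le\frac12\E\int_0^T(u-\xi)^\T N^{-1}(u-\xi)\dd t .
\]
Each term of $G$ is $P$-integrable by Lemma~\ref{lem:reg} and Assumption~\ref{ass}, and
\[
\E_PG=\E\int_0^T\dv(f+B\xi)\dd t-\beta\,\cT(u)-\Delta_\beta .
\]
The lemma follows from (F1).

\subsection*{Theorem~\ref{thm:sandwich}}
First take $u=u^\lambda$ and $\xi=-v$. The last term in Lemma~\ref{lem:entropy} vanishes, and $\dv f\ge-\gamma$ gives
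\[
\E\int_0^T\dv(Bv)\dd t\ge-\gamma T-\beta\,\cT(u^\lambda)-\Delta_\beta .
\]
The other terms of the integrand in \eqref{eq:identity} add up to $\frac12v^\T(I-\lambda N)v\ge\frac{1-a}2|u^\lambda|^2$. This proves \eqref{eq:lower}.

Next take any admissible $u$ and $\xi=bv$. Divide the inequality of Lemma~\ref{lem:entropy} by $2\lambda b$ and use $N^{-1}\preceq(\lambda/b)I$:
\[
\frac1{2\lambda}\E\int_0^T\dv(Bv)\dd t\le\frac{\gamma T+\beta\,\cT(u)+\Delta_\beta}{2\lambda b}+\frac1{4b^2}\E\int_0^T|u-bv|^2\dd t .
\]
Insert this in \eqref{eq:identity} and use $I+\lambda N\succeq(1+b)I$. The remaining integrand is at most
\[
-u^\T v-\frac{1+b}2|v|^2+\frac{|u-bv|^2}{4b^2}
=\frac\kappa2|u|^2-\frac{1+2b}4\Big|v+\frac ub\Big|^2\le\frac\kappa2|u|^2 .
\]
This proves \eqref{eq:upper}.

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\subsection*{Preliminaries}
We construct the examples with $\lambda=1$, $B=I$ and a Gaussian $p_0$. The noise is $N=\operatorname{diag}(a_i)$, where $(a_1,a_2)=(a,b)$ if $n=2$ and $a_1=a$ if $n=1$.

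This loses no generality. For given $\lambda$ and $N$, take as rows of $B$ the corresponding orthonormal eigenvectors of $N$, multiplied by $\lambda$. Replace $f$ by $\lambda f$ and $\ell_f$ by $\ell_f/\lambda$. The closed loops below then run $\lambda$ times faster and have the same average running costs.

We choose a function $U$ and a number $\rho$, and \emph{define} $\ell_f=U-\min U$ and
\begin{equation}\label{eq:design}
\ell=\rho-f^\T\nabla U+\sum_i\frac{1+a_i}2\big[(\partial_iU)^2-\partial_i^2U\big].
\end{equation}
Then $\ell_f+\rho(T-t)$ solves \eqref{eq:hjb}. In each example, the smoothness and growth conditions of Assumption~\ref{ass} hold by construction, and we check that $\ell\ge0$. By the uniqueness in (F3), the terminal prior is then stationary and $u^\lambda=-\nabla U$.

To bound the optimal cost, suppose that $f=0$ and $\ell\le\ell_0$ on a box with side lengths $s_i$. We claim that
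\begin{equation}\label{eq:box}
\Jb^*\le\ell_0+\sum_i\frac{\pi^2a_i^2}{2s_i^2}.
\end{equation}
Let $g_0\ge0$ be nonzero, smooth and supported in the box. Put $g=g_0+\tau e^{-|x|^2}$ with $\tau>0$. Under the feedback $u=-f+N\nabla g/g$, the invariant density is proportional to $g^2$. By (F4), the expected terminal cost is bounded and the average cost is
\[
\int\big(\tfrac12|N\nabla g-fg|^2+\ell g^2\big)\dd x\Big/\!\int g^2\dd x .
\]
Let $\tau\to0$, and then let $g_0$ approach the first Dirichlet eigenfunction of the box in $H^1$. This gives \eqref{eq:box}.

Finally, we define a \emph{well}. Given $0<L<\pi/2$, choose a smooth odd function $\theta$ with $\theta(y)=y$ on $[0,L]$, with $0\le\theta<\pi/2$ and $\theta'\le1$ on $[0,\infty)$, and with $\theta=0$ on $[\pi/2,\infty)$. Let $W(y)=\int_0^y\tan\theta$. Then $W$ is even, nondecreasing in $|y|$, and equal to a constant $W_\infty$ for $|y|\ge\pi/2$. Moreover,
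\begin{equation}\label{eq:well}
1+W'^2-W''=(1-\theta')(1+W'^2)\ge0 .
\end{equation}
On $[-L,L]$ equality holds and $W=-\log\cos y$.

\subsection*{Part (i)}
\emph{Construction.} Write the state as $(x,y)$. Fix $L<\pi/2$ and $0<\varepsilon<1/2$, and put
\[
\rho=\frac{1+b}2+\varepsilon,\qquad\zeta=\sqrt{\frac{2(\rho-2\varepsilon)}{1-a}} .
\]
Let $\chi(x)$ be smooth and nonincreasing, equal to $1$ for $x\le1$ and to $0$ for $x\ge2$. Let $\eta(y)$ be smooth and even, zero on $[-2,2]$, with $0\le\eta''\le\varepsilon$, and with $\eta''=\varepsilon$ for large $|y|$.

For parameters $M\ge\max\{1,\zeta\}$ and $D>0$, choose a smooth function $p(x)$ with $p'\le\varepsilon$ everywhere and
\[
p(x)=M+\varepsilon x\ \ (x\le2),\qquad p(x)=\zeta\ \ (3\le x\le4+D).
\]
Beyond $4+D$, let $p$ be nondecreasing and eventually of slope $\varepsilon$. Its shapes on $[2,3]$ and beyond $4+D$ are chosen independently of $D$. The drift is $f=(f_1(x),0)$, where $f_1$ is smooth and nondecreasing, zero for $x\le3$ and equal to $\zeta$ for $x\ge4$. Thus $\dv f\ge0$. Set
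\[
U(x,y)=\int_0^xp(s)\dd s+\chi(x)\big(W(y)-W_\infty\big)+\eta(y).
\]

\emph{The cost is nonnegative.} We check \eqref{eq:design} in four regions.
\begin{itemize}
\item For $x\le1$,
\[
\ell=\Big[\varepsilon+\frac{1+a}2(p^2-\varepsilon)\Big]+\frac{1+b}2\big[1+(\partial_yU)^2-\partial_y^2U\big].
\]
The first bracket lies in $[0,\varepsilon+p^2]$. Since $W'$ and $\eta'$ have disjoint supports, the second is nonnegative by \eqref{eq:well}, and it vanishes for $|y|\le L$.
\item For $1\le x\le2$, we have $f=0$. The second derivatives of $U$ and the difference $\partial_xU-M$ are bounded independently of $M$. So $\ell\ge0$ once $M$ is large, and we fix such an $M$.
\item For $2\le x\le3$, we have $f=0$ and $\ell\ge\rho-2\varepsilon>0$.
\item For $x\ge3$, we have $0\le f_1\le\zeta\le p$. Therefore
\[
\ell\ge\rho-2\varepsilon-\zeta p+\frac{1+a}2p^2\ge\rho-2\varepsilon-\frac{1-a}2\zeta^2=0,
\]
because the middle expression is increasing in $p$ for $p\ge\zeta$.
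\end{itemize}

\emph{The optimal cost.} The box $|x+M/\varepsilon|\le\varepsilon^{-1/2}$, $|y|\le L$ lies in the first region. On it $p^2\le\varepsilon$, so $\ell\le2\varepsilon$. By \eqref{eq:box}, for every $D$,
\begin{equation}\label{eq:optupper}
\Jb^*\le\frac{\pi^2b^2}{8L^2}+4\varepsilon .
\end{equation}

\emph{The cost of ActInf.} Under $u^\lambda$, the drift of the first coordinate is
\[
f_1-\partial_xU\ge d(x):=f_1(x)-p(x)+W_\infty\chi'(x).
\]
Let $\tilde x$ solve $\mathrm{d}\tilde x=d(\tilde x)\dd t+\sqrt a\dd w_1$ from the same initial point. The function $d$ is Lipschitz and the two processes share their additive noise, so $x_t\ge\tilde x_t$ for all $t$.

The invariant density of $\tilde x$ is proportional to $\exp\big(\frac2a\int_4^xd(s)\dd s\big)$. This function equals $1$ on $[4,4+D]$. Its integral over the complement of that interval is finite and independent of $D$. For large $D$, (F4) therefore shows that $x_t\ge4$ during an expected long-run fraction of at least $1-\varepsilon$ of the time. At those times $|u^\lambda_t|\ge\zeta$. Hence
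\begin{equation}\label{eq:ailower}
\Jb^\lambda\ge(1-\varepsilon)\frac{\zeta^2}2=(1-\varepsilon)\frac{1+b-2\varepsilon}{2(1-a)} .
\end{equation}
As $\varepsilon\to0$ and $L\to\pi/2$, the quotient of the right-hand sides of \eqref{eq:ailower} and \eqref{eq:optupper} tends to $\cR(a,b)$.

\subsection*{Part (ii)}
Take $f(x)=x$, $U=x^2/2$ and $\rho=(1+a)/2$. Then \eqref{eq:design} gives $\ell=(a-1)x^2/2\ge0$. ActInf applies $u=-x$, so the closed loop is $\mathrm{d}x=\sqrt a\dd w$ and $\cE(u^\lambda)\ge aT^2/4$. Thus $\Jb^\lambda=\infty$. The feedback $u=-2x$ has finite average cost.

\subsection*{Part (iii)}
Take $f(x)=-x$ and put $k=2/(1+a)$. Since $a<1$, we can fix $s$ with $k/2<s<1/(2a)$. For large $M$, let $\rho=e^{-sM^2}$. Let $\chi$ be a smooth even function with values in $[0,1]$, equal to $1$ on $[-M,M]$ and to $0$ outside $[-M-1,M+1]$. Define the odd function $p$ by
\[
p'=k\rho+\chi(x)\,(kxp+p^2),\qquad p(0)=0 .
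\]
For $x\ge0$ we have $p\ge k\rho x$. As long as $p\le1$, Gronwall's inequality gives $p\le k\rho x\,e^{kx^2/2+x}$. For large $M$ this is less than $1$ on $[0,M+1]$. Beyond that interval $p'=k\rho\le1$. So $p$ exists globally and $|p|\le1+|x|$.

With $U=\int_0^xp$, equation \eqref{eq:design} becomes $\ell=(1-\chi)(xp+p^2/k)$. Thus $0\le\ell\le C(1+x^2)$, and $\ell=0$ on $[-M,M]$. Here and below, the constants $c,C>0$ do not depend on $M$.

Under $u=0$, the invariant density is proportional to $e^{-x^2/a}$, so $\Jb^*\le CMe^{-M^2/a}$. Under $u^\lambda$, it is proportional to $e^{-(x^2+2U)/a}$. Since $U\ge0$ everywhere and $U\le1$ on $[0,1]$, the normalized density is at least $c$ on $[0,1]$. Hence $\Jb^\lambda\ge c\rho^2=ce^{-2sM^2}$. Because $2s<1/a$, the quotient of these two bounds diverges as $M\to\infty$.

\section{Proof of Theorem~\ref{thm:driftless}}\label{app:driftless}

Put $c_a=(2-a)(1+a)/a$, so that $\cR_0=\max\{1,\kappa\}/\min\{1,c_a\}$ for $a<2$.

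\subsection*{Upper Bound}
With $f=0$, $N=\nu I$ and $V=\ell_f+\rho(T-t)$, equation \eqref{eq:hjb} reads
\[
\frac\nu2\dv(Bv)=\frac a{1+a}(\rho-\ell)+\frac a2|v|^2 .
\]
It\^o's formula along the ActInf loop gives
\[
\cT(u^\lambda)-\E\,\ell_f(x_0)=\E\int_0^T\Big[\frac\nu2\dv(Bv)-|v|^2\Big]\dd t .
\]
Combining the two, we obtain
\[
c_a\,\cE(u^\lambda)+\cS(u^\lambda)+\frac{1+a}a\,\cT(u^\lambda)=\rho T+\frac{1+a}a\,\E\,\ell_f(x_0).
\]
Hence $\min\{1,c_a\}\,\Jb^\lambda\le\rho$ for $a<2$.

On the other hand, $F_T=\rho T+\E\,\ell_f(x_0)$. In \eqref{eq:upper}, set $\gamma=0$, minimize over $u$, divide by $T$ and let $T\to\infty$. This gives $\rho\le\max\{\kappa,1+\beta/(2\lambda b)\}\,\Jb^*$. Letting $\beta\to0$ proves $\Jb^\lambda\le\cR_0(a)\Jb^*$.

\subsection*{Lower Bound}
We use the construction of Appendix~\ref{app:sharp} with $n=1$, $f=0$ and $\rho=(1+a)/2$. Fix a smooth function $\eta$ that vanishes on $(-\infty,0]$, with $0\le\eta''\le1$ and with $\eta''=1$ on $[1,\infty)$. For $D>\pi/2$, let $U(y)=W(y)+\eta(|y|-D)$.

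Then $\ell=\rho(1+U'^2-U'')\ge0$ by \eqref{eq:well}. This cost is zero on $[-L,L]$ and equals $\rho$ for $\pi/2\le|y|\le D$. By \eqref{eq:box},
\[
\Jb^*\le\min\Big\{\frac{\pi^2a^2}{8L^2},\ \rho+\frac{\pi^2a^2}{2(D-\pi/2)^2}\Big\}.
\]
Since $a^2/2=\rho/\kappa$, the right-hand side tends to $\rho/\max\{1,\kappa\}$ as $L\to\pi/2$ and $D\to\infty$, in either order.

The invariant density of the ActInf loop is proportional to $e^{-2U/a}$. We take the two limits in both orders.
\begin{itemize}
\item Fix $L$ and let $D\to\infty$. The probability of $\pi/2\le|y|\le D$ tends to one, so $\liminf\Jb^\lambda\ge\rho$.
\item Fix $D$ and let $L\to\pi/2$. The unnormalized mass outside $[-L,L]$ is at most $(\cos L)^{2/a}\int e^{-2\eta(|y|-D)/a}\dd y$, which tends to zero. Counting only the control cost on $[-L,L]$ gives
\[
\liminf\Jb^\lambda\ge\frac12\,\frac{\int_{-\pi/2}^{\pi/2}\tan^2y\,(\cos y)^{2/a}\dd y}{\int_{-\pi/2}^{\pi/2}(\cos y)^{2/a}\dd y}.
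\]
For $a<2$, integration by parts shows that this equals $a/(2(2-a))=\rho/c_a$. For $a\ge2$ it is infinite.
\end{itemize}
Together these show that no constant below $\cR_0(a)$ is valid for $a<2$, and that no finite constant is valid for $a\ge2$.

Finally, $\cR_0(a)=(1+a)/a^2$ on $(0,\sqrt2]$, which is strictly decreasing. On $[\sqrt2,2)$ it is the larger of $1/(a(2-a))$ and $1/c_a$, and both are strictly increasing there. The minimum is therefore $\cR_0(\sqrt2)=(1+\sqrt2)/2$.

\end{document}
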